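# System Identification Under Bounded Noise: Projected Least Squares Wastes Half the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under bounded noise, a linear system can be identified from $T$ samples with error of order $1/T$. One way to reach this rate is to project the least squares estimate onto the set of models consistent with the data. We ask how many samples this projection wastes, and show that it wastes half of them. We first determine the minimax sample complexity, with its exact constant, in the limit of high accuracy and high confidence. The result holds in every dimension and uniformly over all stable and marginally stable systems. A center of the consistent set attains it, while projected and constrained least squares need exactly twice as many samples. We then turn to the typical error. For every stable system, the scaled prediction error of both least squares variants converges to the same chi-squared law. The centroid of the consistent set reduces the limiting mean error by a factor of at least $2$, and no estimator reduces it by more than $2.56$.

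## I. Introduction

When experiments are expensive, the constant in a sample complexity bound matters along with the rate. We study this constant for the problem of estimating $\mathbf A\in\mathbb R^{n\times n}$ from one trajectory of
$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf w_t. \tag{1}$$
For stable systems with Gaussian noise, ordinary least squares (OLS) has the optimal error of order $1/\sqrt T$ [2], [3]. For bounded noise whose density does not vanish at the boundary, set membership estimation (SME) has error $\tilde O(1/T)$, with constants that depend on a bound on the states [4]. This guarantee has been extended to convex noise sets [5] and to bilinear and analytic systems [6], [7].

Zeng, Yu and Ozay [1] give a lower bound of order $1/T$ and show that OLS misses this rate. They propose two hybrids, OLS-SME and constrained least squares (CLS), which move the OLS estimate to a nearest point of the SME set. Both attain the rate $1/T$, but so does every other point of that set. Rates therefore leave a question open: *is the point chosen by least squares a good one?*

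We show that it is not. Theorem 1 solves the minimax problem of [1] with its exact constant. Theorem 2 shows that the hybrids need twice the minimax number of samples, which is the worst possible for a point of the SME set. Theorems 3 and 4 show that they also lose a factor of at least two in mean error. Table I summarizes the results, and its constants $f_0$ and $m$ are defined in Section II.

**Table I. Summary of asymptotic constants.**

| | Samples, in units of $\frac{\ln(1/\delta)}{f_0m\epsilon}$ | Mean prediction error, in units of $\frac{n^2}{f_0T}$ |
|---|---|---|
| Any estimator | $\ge 1/2$ (Thm. 1) | $\ge 0.392$ (Thm. 4) |
| A center of the SME set | $1/2$ (Thm. 1) | $\le 1/2$ (Thm. 4) |
| OLS-SME and CLS | $1$ (Thm. 2) | $1$ (Thm. 3) |

The closest earlier work concerns independent data. For densities with jumps, Poisson limits and the advantage of Bayes estimators are classical [9], [10]. In the uniform location model, for instance, the midpoint of the feasible interval has asymptotically half the mean error of an endpoint. Knight [11] found a non-pivotal limit law for the $\ell_\infty$ regression estimator. Yi and Neykov [8] consider both CLS and the centroid, which is the best equivariant regression estimator [12], but their bounds do not separate the two. Central estimates are standard in worst-case identification [13].

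**Notation.** Vectors and matrices are bold. The norm $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, with norm $\|\cdot\|_F$. The spectral radius is $\rho(\cdot)$. The $i$th row of $\mathbf D$ is $\mathbf d_i^\top$, and the $i$th entry of $\mathbf w_t$ is $w_t^{(i)}$. We write $\mathcal F_t$ for the $\sigma$-algebra generated by $\mathbf x_0,\dots,\mathbf x_t$, and $H(p)=-p\ln p-(1-p)\ln(1-p)$.

## II. Preliminaries

We observe $\mathbf x_0,\dots,\mathbf x_T$.

**Assumption 1 (Non-Explosive System).** $\rho(\mathbf A)\le1$ and $\mathbf x_0=0$.

No stability margin and no bound on $\|\mathbf A\|_2$ are imposed.

**Assumption 2 (Bounded Noise).** The entries of the vectors $\mathbf w_t$ are i.i.d. with an even density $f$. This density vanishes outside $[-\bar w,\bar w]$, and it is positive and $C^2$ on $[-\bar w,\bar w]$. The bound $\bar w$ is known.

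Uniform and truncated Gaussian noise both qualify. Let $\sigma^2$ be the variance of an entry, and set
$$f_0:=f(\bar w),\qquad m:=\min_{\|\mathbf u\|_2=1}\mathbb E|\mathbf u^\top\mathbf w_0|>0 .$$
The SME set is
$$\mathcal P_T:=\{\mathbf B:\ \|\mathbf x_{t+1}-\mathbf B\mathbf x_t\|_\infty\le\bar w,\ 0\le t<T\}.$$
It contains $\mathbf A$. For $T>n$ it is almost surely a product of $n$ bounded polytopes, one for each row. The hybrids of [1] are
$$\hat{\mathbf A}^{\sf OLS\text{-}SME}_T\in\arg\min_{\mathbf B\in\mathcal P_T}\|\mathbf B-\hat{\mathbf A}^{\sf OLS}_T\|_2,\qquad \hat{\mathbf A}^{\sf CLS}_T\in\arg\min_{\mathbf B\in\mathcal P_T}\sum_{t<T}\|\mathbf x_{t+1}-\mathbf B\mathbf x_t\|_2^2 .$$

We compare them with two centers. The *centroid* $\hat{\mathbf A}^{\sf G}_T$ is the mean of the uniform law on $\mathcal P_T$. The *circumcenter* $\hat{\mathbf A}^{\sf C}_T$ has as its $i$th row the center of the smallest Euclidean ball containing the $i$th polytope.

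For a set $\mathcal Q$ of matrices, let $r_i(\mathcal Q)$ be the radius of the smallest ball containing their $i$th rows, and let $\operatorname{rad}(\mathcal Q):=\sum_i r_i(\mathcal Q)$. Then
$$\|\hat{\mathbf A}^{\sf C}_T-\mathbf A\|_2\le\operatorname{rad}(\mathcal P_T),\qquad \|\mathbf B-\mathbf A\|_2\le2\operatorname{rad}(\mathcal P_T)\quad\text{for all }\mathbf B\in\mathcal P_T. \tag{2}$$

## III. Main Results

### A. Exact Minimax Sample Complexity

The worst-case failure probability of an estimator is
$$\delta_T(\epsilon;\hat{\mathbf A}):=\sup_{\rho(\mathbf A)\le1}\mathbb P_{\mathbf A}\big(\|\hat{\mathbf A}_T-\mathbf A\|_2\ge\epsilon\big).$$
Its *sample complexity* is the smallest $T_0$ such that $\delta_T(\epsilon;\hat{\mathbf A})\le\delta$ for all $T\ge T_0$.

**Theorem 1 (Exact Minimax Constant).** *Fix $n$ and $f$, and let Assumptions 1–2 hold. As $\epsilon\to0$ and $\epsilon T\to\infty$ in any manner,*
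$$\inf_{\hat{\mathbf A}}\delta_T(\epsilon;\hat{\mathbf A})=\exp\big(-(2f_0m+o(1))\,\epsilon T\big),$$
*and $\delta_T(\epsilon;\hat{\mathbf A}^{\sf C})$ has the same asymptotics. Hence, as $\epsilon,\delta\to0$, the minimax sample complexity and that of the circumcenter are both $(1+o(1))T^\star$, where*
$$T^\star:=\frac{\ln(1/\delta)}{2f_0m\,\epsilon}.$$

The proof is in Appendix B. Its lower bound uses two matrices of norm $\epsilon$, so the result also holds over strictly stable systems. Its upper bound controls $\operatorname{rad}(\mathcal P_T)$, which is computed from the data and always bounds the error. Certifying the accuracy thus costs nothing at leading order.

### B. Optimality Gap for the Hybrids

**Theorem 2 (Exact Constant of the Hybrids).** *In the setting of Theorem 1, both OLS-SME and CLS satisfy*
$$\delta_T(\epsilon;\hat{\mathbf A})=\exp\big(-(f_0m+o(1))\,\epsilon T\big),$$
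*so their sample complexity is $(2+o(1))T^\star$. Every estimator with values in $\mathcal P_T$ has sample complexity at most $(2+o(1))T^\star$.*

The proof is in Appendix C. The mechanism is that OLS lies far outside $\mathcal P_T$, so projecting it selects a boundary point. A boundary point can fail when $\mathcal P_T$ has length $\epsilon$, whereas the midpoint of a thin set fails only at length $2\epsilon$.

### C. The Typical Error

Theorems 1 and 2 concern rare failures. We now show that the loss is also present on typical trajectories. For $\rho(\mathbf A)<1$, let $\mu$ be the stationary law of (1), and define the prediction error norm
$$L_{\mathbf A}(\mathbf D):=\mathbb E_{\mathbf y\sim\mu}\|\mathbf D\mathbf y\|_1 .$$

**Theorem 3 (Limit Law of the Hybrids).** *Let Assumptions 1–2 hold with $\rho(\mathbf A)<1$. For both OLS-SME and CLS,*
$$2f_0T\,L_{\mathbf A}(\hat{\mathbf A}_T-\mathbf A)\ \Rightarrow\ \chi^2_{2n^2}.$$

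The limit depends on neither the system nor the noise law. To compare with arbitrary estimators, we use the local asymptotic minimax risk
$$\mathcal R_{\mathbf A}(\hat{\mathbf A}):=\lim_{\tau\to\infty}\lim_{r\to\infty}\limsup_{T\to\infty}\sup_{\|\mathbf A'-\mathbf A\|_2\le r/T}\mathbb E_{\mathbf A'}\min\{f_0T\,L_{\mathbf A}(\hat{\mathbf A}_T-\mathbf A'),\tau\}.$$

**Theorem 4 (The Centroid Halves the Error).** *In the setting of Theorem 3:*

1. *both hybrids have risk exactly $n^2$;*
2. *the centroid has risk at most $n^2/2$;*
3. *every estimator has risk at least $\kappa n^2$, where $\kappa:=(\pi^2/6+2\ln2-\ln^22)^{-1}=0.3920\ldots$*

Both theorems are proved in Appendix F. Theorem 3 rests on a Poisson analogue of the Beta law of Campi and Garatti for random convex programs [14]. Theorem 4 adapts an idea of Haussler, Kearns and Schapire [15], who bound prediction error by information gain. Here scale invariance gives the information gain exactly, and log-concavity makes the comparison two-sided.

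## IV. Example

For uniform noise, $f_0=1/(2\bar w)$. By the moment comparison of [19], $\mathbb E|\mathbf u^\top\mathbf w_0|$ is minimized over unit vectors at $\mathbf u=(1,\dots,1)/\sqrt n$. The coefficient of $\ln(1/\delta)/\epsilon$ in $T^\star$ is therefore $2$ for $n=1$, and it tends to $\sqrt{3\pi/2}\approx2.17$ as $n\to\infty$.

**Sample complexity.** The experiment of [1] has $n=4$ and $\bar w=2$, so $f_0=1/4$ and $m=14/15$. The lower bound of [1] is then below $0.5/\epsilon$ for every $\delta$. Theorems 1 and 2 give the leading terms $\frac{15}7\ln(1/\delta)/\epsilon$ for the circumcenter and $\frac{30}7\ln(1/\delta)/\epsilon$ for the hybrids.

**Typical error.** For every stable $\mathbf A$ in this setting, the limiting mean of $TL_{\mathbf A}$ is $64$ for the hybrids and at most $32$ for the centroid. No estimator goes below $25$ in the local minimax sense.

## V. Conclusion

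Projecting least squares onto the SME set restores the optimal rate but gives up a factor of two, which a center of the set recovers. The constants above are asymptotic in fixed dimension, and the $o(1)$ terms depend on $n$ and $f$. Theorem 4 places the optimal mean error constant in $[0.392,0.5]$ without determining it. The value $0.442$, computed by Opper and Haussler [16] for the high-dimensional Bayes perceptron, lies in this interval.

## Appendix

### A. Widths and Gramians

For a finite set $\mathcal Q$ of matrices, define the seminorm
$$W_{\mathcal Q}(\mathbf x):=\sum_{i=1}^n\Big(\max_{\mathbf D\in\mathcal Q}\mathbf d_i^\top\mathbf x-\min_{\mathbf D\in\mathcal Q}\mathbf d_i^\top\mathbf x\Big).$$
The first lemma is an anisotropic form of Linhart's inequality [17]. Inequalities of this type govern large cells of Poisson tessellations [18].

**Lemma 1.** $\mathbb E\,W_{\mathcal Q}(\mathbf w_0)\ge2m\operatorname{rad}(\mathcal Q)$.

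*Proof:* Fix $i$. By the minimax theorem, there is a random vector $\mathbf d$, supported on the $i$th rows of $\mathcal Q$, with $r_i(\mathcal Q)=\min_{\mathbf z}\mathbb E\|\mathbf d-\mathbf z\|_2$. Take it independent of $\mathbf w_0$. Then
$$m\,r_i(\mathcal Q)\le m\,\mathbb E\|\mathbf d-\mathbb E\mathbf d\|_2\le\mathbb E|(\mathbf d-\mathbb E\mathbf d)^\top\mathbf w_0|.$$
The mean absolute deviation of a real random variable is at most half the length of its range. Apply this given $\mathbf w_0$, and sum over $i$. $\square$

Let $\boldsymbol\Gamma_k:=\sum_{j<k}\mathbf A^j(\mathbf A^j)^\top\succeq\mathbf I$.

**Lemma 2.** *If $\rho(\mathbf A)\le1$ and $k\ge n$, then $\boldsymbol\Gamma_{2k}\preceq(1+4^n)^{2n}\boldsymbol\Gamma_k$.*

*Proof:* Let $\ell=\lfloor k/n\rfloor$. The Cayley–Hamilton theorem for $\mathbf A^\ell$ gives $\mathbf A^j=\sum_{i=1}^nc_i\mathbf A^{j-i\ell}$ for $j\ge n\ell$, with $\sum|c_i|\le2^n$. By Cauchy–Schwarz, $\|\mathbf u^\top\mathbf A^j\|_2^2\le4^n\sum_i\|\mathbf u^\top\mathbf A^{j-i\ell}\|_2^2$. Summing over $p\le j<p+\ell$ gives $\boldsymbol\Gamma_{p+\ell}\preceq(1+4^n)\boldsymbol\Gamma_p$ for all $p\ge k$. Since $k\le2n\ell$, iterating $2n$ times proves the claim. $\square$

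### B. Proof of Theorem 1

Put $N=\epsilon T$. All constants and $o(1)$ terms in this proof depend only on $n$ and $f$. We call a probability *negligible* if it is eventually below $e^{-CN}$ for every $C$, uniformly in $\mathbf A$. Steps 1–3 prove
$$\sup_{\rho(\mathbf A)\le1}\mathbb P_{\mathbf A}(\operatorname{rad}(\mathcal P_T)\ge\epsilon)\le e^{-(2f_0m-o(1))N}, \tag{3}$$
which gives the upper bound by (2).

**Step 1: Reduction to polynomially many sets.** Let $k=\max\{n,\lceil T/N^2\rceil\}$, so that $N\ll T/k\le N^2$. By Lemma 2, $\boldsymbol\Gamma_T\preceq N^{2c}\boldsymbol\Gamma_k$ for some $c=c(n)$. Define the norm $\|\mathbf D\|_{(k)}:=\max_i(\mathbf d_i^\top\boldsymbol\Gamma_k\mathbf d_i)^{1/2}$.

Call a time $t<T$ *good* if $\mathbf x_t^\top\boldsymbol\Gamma_T^{-1}\mathbf x_t\le N^2$. At good times,
$$\|\mathbf D\mathbf x_t\|_\infty\le N^{c+1}\|\mathbf D\|_{(k)}\quad\text{for all }\mathbf D.$$
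Each entry of $\boldsymbol\Gamma_T^{-1/2}\mathbf x_t$ is a combination of noise entries whose coefficient vector has norm at most one. By Hoeffding's inequality, $t$ is bad with probability at most $2ne^{-N^2/(2n\bar w^2)}$. By Markov's inequality, the probability of more than $T/N$ bad times is negligible.

Let $M$ be a constant, chosen in Step 3. Let $\mathcal N\ni0$ be an $N^{-c-2}$-net of the ball $\{\|\mathbf D\|_{(k)}\le M\}$ in its own norm. It can be chosen with $N^{O(1)}$ elements, whatever $\mathbf A$ is.

Suppose that $\operatorname{rad}(\mathcal P_T)\ge\epsilon$, and put $\mathcal D=(\mathcal P_T-\mathbf A)/\epsilon$. This set is convex and contains $0$. If it lies in the ball, Helly's theorem, applied to each row, gives $n(n+1)$ of its elements with $\operatorname{rad}\ge1-1/N$. Otherwise it has an element of norm exactly $M$. Rounding to the net, we obtain $\mathcal Q\subset\mathcal N$ with $0\in\mathcal Q$ and $|\mathcal Q|\le n^2+n+1$, such that
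$$\|\mathbf w_t-\epsilon\mathbf D\mathbf x_t\|_\infty\le\bar w+\epsilon/N\quad\text{for all }\mathbf D\in\mathcal Q\text{ and all good }t, \tag{4}$$
and one of the following holds:

- (a) $\operatorname{rad}(\mathcal Q)\ge1-o(1)$;
- (b) some $\mathbf D\in\mathcal Q$ has $\|\mathbf D\|_{(k)}\ge M/2$.

There are only $N^{O(1)}$ such sets. It therefore suffices to bound the probability of (4) for a fixed one.

**Step 2: A supermartingale.** Let $b=6n^{3/2}M\bar w$, so that $W_{\mathcal Q}(\mathbf w_t)\le b/3$. Put $Y_t=\min\{W_{\mathcal Q}(\mathbf x_t),b\}$.

At a good time, let $\alpha_i=\max_{\mathcal Q}\mathbf d_i^\top\mathbf x_t$ and $\beta_i=-\min_{\mathcal Q}\mathbf d_i^\top\mathbf x_t$, both nonnegative. Condition (4) requires
$$-\bar w+\epsilon(\alpha_i-1/N)\le w_t^{(i)}\le\bar w-\epsilon(\beta_i-1/N)\quad\text{for all }i.$$
Within distance $\epsilon b$ of $\pm\bar w$, the density is $f_0+O(\epsilon)$. Given $\mathcal F_t$, the requirement thus holds with probability at most $\exp(-\epsilon f_0(Y_t-\eta))$, for a deterministic $\eta=o(1)$.

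Consequently, the indicator that (4) has held so far, multiplied by $\exp(\epsilon f_0\sum_{\text{good }t}(Y_t-\eta))$, is a supermartingale. At most $T/N$ bad times contribute at most $bT/N$ to $\sum_tY_t$. So, for bounded $y$,
$$\mathbb P\Big((4)\text{ holds},\ \textstyle\sum_{t<T}Y_t\ge yT,\ \text{at most }T/N\text{ bad times}\Big)\le e^{-(f_0y-o(1))N}. \tag{5}$$

**Step 3: Lower bounding $\sum Y_t$.** In case (a), write $\mathbf x_t=\mathbf a+\mathbf w_{t-1}$ with $\mathbf a=\mathbf A\mathbf x_{t-1}$. If $W_{\mathcal Q}(\mathbf a)>2b/3$, then $Y_t\ge b/3$. Otherwise the truncation is inactive, and we use the symmetry of the noise together with $W_{\mathcal Q}(\mathbf a+\mathbf w)+W_{\mathcal Q}(\mathbf a-\mathbf w)\ge2W_{\mathcal Q}(\mathbf w)$. Either way, Lemma 1 gives
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge\mathbb E\,W_{\mathcal Q}(\mathbf w_0)\ge2m-o(1).$$
By Azuma's inequality, a downward deviation of $\epsilon^{1/4}T$ has probability $e^{-\Omega(\sqrt\epsilon\,T)}$, which is negligible.

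In case (b), we use a block small-ball argument as in [2]. Some row $\mathbf d$ has $\mathbf d^\top\boldsymbol\Gamma_k\mathbf d\ge M^2/4$, and $W_{\mathcal Q}(\mathbf x)\ge|\mathbf d^\top\mathbf x|$. Let $t\ge s+k$. Given $\mathcal F_s$, the variable $\mathbf d^\top\mathbf x_t$ is a constant plus a symmetric sum. This sum has variance at least $\sigma^2M^2/4$ and kurtosis at most $\max\{3,\bar w^2/\sigma^2\}$. The Paley–Zygmund inequality and symmetry give
$$\mathbb P(Y_t\ge\sigma M/4\mid\mathcal F_s)\ge p$$
for some $p=p(f)>0$. Choose $M=32m/(p\sigma)$. The average of $Y_t$ over a block of $2k$ times then has conditional mean at least $4m$. Azuma's inequality over the blocks gives $\sum Y_t\ge2mT$, except with the negligible probability $e^{-\Omega(T/k)}$.

In both cases we may take $y=2m-o(1)$ in (5). This proves (3).

**Step 4: Lower bound.** Let $\mathbf u$ attain the minimum defining $m$, and set
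$$\mathbf D=\mathbf e_1\mathbf u^\top,\qquad \xi_t=\mathbf u^\top\mathbf x_t,\qquad z_t=\mathbf e_1^\top\mathbf x_t .$$
Let $p_\pm$ be the trajectory densities under $\pm\epsilon\mathbf D$. These two matrices are $2\epsilon$ apart, so every estimator has $\delta_T\ge\frac12\int\min(p_+,p_-)$.

Define a law $\mathbb Q$, with density $q$, as follows. Given $\mathcal F_t$, draw $\mathbf x_{t+1}$ from the noise law conditioned on $|z_{t+1}|\le\bar w-\epsilon|\xi_t|$. Under $\mathbb Q$ we have $|\xi_t|\le\sqrt n\,\bar w$, and the conditioning event has probability $1-2f_0\epsilon|\xi_t|+O(\epsilon^2)$. A Taylor expansion of $\ln f$ gives, $\mathbb Q$-almost surely,
$$\ln\frac{p_\pm}q=-2f_0\epsilon\sum_{t<T}|\xi_t|\mp\epsilon\sum_{t<T}\xi_t\frac{f'}f(z_{t+1})+O(\epsilon^2T).$$
Since $f'/f$ is odd, the second sum is a $\mathbb Q$-martingale with bounded increments. Also $\mathbb E_{\mathbb Q}|\xi_t|\le m+O(\epsilon)$. By Jensen's inequality,
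$$\int\min(p_+,p_-)\ge\exp\Big(\mathbb E_{\mathbb Q}\ln\frac{\min(p_+,p_-)}q\Big)\ge\exp\big(-2f_0mN-O(\epsilon\sqrt T+\epsilon^2T)\big).$$
The error term is $o(N)$, which completes the proof. $\square$

### C. Proof of Theorem 2

The upper bound for every estimator with values in $\mathcal P_T$ follows from (2) and from (3) at $\epsilon/2$.

For the lower bound, let $\mathbf S_T=T^{-1}\sum_{t<T}\mathbf x_t\mathbf x_t^\top$. Each hybrid minimizes $\nu(\hat{\mathbf A}^{\sf OLS}_T-\mathbf B)$ over $\mathbf B\in\mathcal P_T$, where
$$\nu(\mathbf X)=\|\mathbf X\|_2\ \text{ for OLS-SME},\qquad\nu(\mathbf X)=\|\mathbf X\mathbf S_T^{1/2}\|_F/\sigma\ \text{ for CLS}. \tag{6}$$
Take $\mathbf A=0$, with trajectory density $p_0$, and keep $\mathbf D,\xi_t,z_t$ from Step 4 above. Fix $\eta>0$ and put $\epsilon'=(1+\eta)\epsilon$. Choose $r$ with $\max\{\epsilon,T^{-1/2}\}\ll r\ll\sqrt\epsilon$, which is possible because $\epsilon\to0$ and $\epsilon T\to\infty$.

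**Step 1: A change of measure.** Define a new law $\mathbb Q$, with density $q$. Given $\mathcal F_t$, the entries of $\mathbf x_{t+1}$ are independent. The first has density proportional to
$$f(z)\,(1+r\xi_tz/\sigma^2)\,\mathbf 1\{|z-\epsilon'\xi_t|\le\bar w\},$$
and the others have density $f$. The normalizing constant is $1-(1+o(1))f_0\epsilon'|\xi_t|$. By construction, $\epsilon'\mathbf D\in\mathcal P_T$ under $\mathbb Q$.

The conditional law of $\mathbf x_{t+1}$ is within $O(r)$ of the noise law in total variation, and its mean is $r\mathbf D\mathbf x_t+O(\epsilon)$. Chebyshev's inequality for bounded martingale differences therefore gives, in $\mathbb Q$-probability,
$$\mathbf S_T\to\sigma^2\mathbf I,\qquad\frac1T\sum_t|\xi_t|\to m,\qquad\frac1r\hat{\mathbf A}^{\sf OLS}_T\to\mathbf D .$$
It also gives $r\sum_t\xi_tz_{t+1}=O_{\mathbb Q}(r^2T)=o_{\mathbb Q}(\epsilon T)$. Using $\ln(1+x)\le x$, we obtain
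$$\ln(q/p_0)\le(f_0m+o_{\mathbb Q}(1))\,\epsilon'T. \tag{7}$$

**Step 2: Both hybrids fail under $\mathbb Q$.** For either norm in (6), the gradient in $\mathbf X$ is continuous in $(\mathbf X,\mathbf S_T)$ near $(\mathbf D,\sigma^2\mathbf I)$, and it equals $\mathbf D$ at that point. By homogeneity and $\epsilon\ll r$,
$$\nu(\hat{\mathbf A}^{\sf OLS}_T-\mathbf B)=\nu(\hat{\mathbf A}^{\sf OLS}_T)-\langle\mathbf D,\mathbf B\rangle+o_{\mathbb Q}(\epsilon),$$
uniformly over $\|\mathbf B\|_2\le\epsilon'$. We have $\langle\mathbf D,\mathbf B\rangle\le\|\mathbf B\|_2$. Hence, with $\mathbb Q$-probability tending to one, the feasible point $\epsilon'\mathbf D$ has a smaller objective value than every $\mathbf B$ with $\|\mathbf B\|_2<\epsilon$. On this event, $\|\hat{\mathbf A}_T\|_2\ge\epsilon$. Together with (7), this gives
$$\mathbb P_0(\|\hat{\mathbf A}_T\|_2\ge\epsilon)\ge(1-o(1))\,e^{-(f_0m+o(1))(1+\eta)\epsilon T}.$$
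Letting $\eta\to0$ completes the proof. $\square$

### D. The Limiting Membership Set

From now on $\rho(\mathbf A)<1$. The law $\mu$ is symmetric and has a density, and its support is a compact neighborhood of $0$. Put $|\mathbf u|_\mu:=\mathbb E_\mu|\mathbf u^\top\mathbf y|$, so that $L_{\mathbf A}(\mathbf D)=\sum_i|\mathbf d_i|_\mu$.

Let $(\gamma_j,\mathbf y_j)$ be a Poisson process on $(0,\infty)\times\mathbb R^n$ with intensity $2\,d\gamma\,\mu(d\mathbf y)$, and define
$$K:=\{\mathbf u:\ \mathbf y_j^\top\mathbf u\le\gamma_j\text{ for all }j\}.$$
Then $\mathbb P(\mathbf u\in K)=e^{-|\mathbf u|_\mu}$.

The set $K$ contains a ball of radius proportional to $\min_j\gamma_j$. Taking the first constraint with $\mathbf y_j$ near each of the points $\pm\bar w\mathbf e_i/2$ shows that its diameter has an exponential tail. So $K$ is a bounded polytope, and $\mathbb E|\ln\operatorname{vol}K|<\infty$.

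**Lemma 3.** *Let the data be generated by $\mathbf A_T\to\mathbf A$. Put $\mathcal K_T=f_0T(\mathcal P_T-\mathbf A_T)$ and $\mathbf G_T=\sqrt T(\hat{\mathbf A}^{\sf OLS}_T-\mathbf A_T)$. Then, with the Hausdorff metric on sets,*
$$(\mathcal K_T,\mathbf G_T,\mathbf S_T)\Rightarrow(K_1\times\dots\times K_n,\ \mathbf G,\ \mathbf S).$$
*Here the $K_i$ are independent copies of $K$, the matrix $\mathbf G$ is nondegenerate Gaussian and independent of them, and $\mathbf S$ is the covariance of $\mu$.*

*Proof:* For large $T$, the powers of $\mathbf A_T$ decay at a common geometric rate, so $\|\mathbf x_t\|_2\le b_x$ for a constant $b_x$. Attach to the entry $w^{(i)}_t$ the point
$$\gamma=f_0T(\bar w-|w_t^{(i)}|),\qquad\mathbf y=-\operatorname{sign}(w_t^{(i)})\,\mathbf x_t .$$
This entry imposes $\mathbf y^\top\mathbf u\le\gamma$ on the $i$th row of $\mathcal K_T$. It also imposes an opposite inequality, with right side at least $f_0\bar wT$.

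Fix $r$, and call an entry *extreme* if $\gamma\le r$. This has probability $(2r+o(1))/T$. Generate the noise in two stages. First draw $\tilde{\mathbf w}$ with all entries conditioned to be non-extreme. Then overwrite each entry independently, with that probability, by an extreme value.

Only $O_{\mathbb P}(1)$ entries are overwritten, and with probability tending to one their times are more than $\sqrt T$ apart. Let $\tilde{\mathbf x}$ be the state driven by $\tilde{\mathbf w}$. Then $\sum_t\|\mathbf x_t-\tilde{\mathbf x}_t\|_2=O_{\mathbb P}(1)$, and $\mathbf x_t-\tilde{\mathbf x}_t=o_{\mathbb P}(1)$ at the overwritten times.

The empirical law of the $\tilde{\mathbf x}_t$ tends to $\mu$ in probability, by the law of large numbers for truncated moving averages. Up to $o_{\mathbb P}(1)$, the pair $(\mathbf G_T,\mathbf S_T)$ equals its counterpart computed from $\tilde{\mathbf x}$. The martingale central limit theorem gives the stated limit of that counterpart.

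Given $\tilde{\mathbf w}$, the overwritten entries form a Bernoulli sample, with independent fair signs and with $\gamma$ asymptotically uniform on $(0,r]$. The extreme points of the $n$ rows thus converge to independent Poisson processes of intensity $2\,d\gamma\,\mu(d\mathbf y)$ on $\{\gamma\le r\}$. This conditional limit does not depend on $\tilde{\mathbf w}$, which proves independence from $\mathbf G$.

All other constraints are inactive on the ball of radius $r/b_x$. The limit points with $\gamma\le r$ cut out a polytope in the interior of that ball, with probability tending to one as $r\to\infty$. A bounded polytope with $0$ in its interior depends continuously on its finitely many constraints, and the lemma follows. $\square$

The next two lemmas use the Mecke formula [20, Thms. 4.1 and 4.4]. It says that the expected sum of a nonnegative function over ordered tuples of distinct Poisson points is an integral against the product intensity, with the tuple added to the process.

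**Lemma 4.** *Fix $\boldsymbol\theta\ne0$. Almost surely, $\boldsymbol\theta^\top\mathbf u$ has a unique maximizer $\mathbf u_\theta$ on $K$, and $|\mathbf u_\theta|_\mu\sim\operatorname{Gamma}(n,1)$.*

*Proof:* Almost surely the hyperplanes are in general position, and no $n-1$ normals have $\boldsymbol\theta$ in their span. By linear programming duality, the maximizer is unique. Moreover, exactly one set of $n$ constraints has $\boldsymbol\theta$ in the cone of its normals and has its intersection point in $K$. That point is $\mathbf u_\theta$.

Restrict the $n$-fold product intensity, divided by $n!$, to tuples satisfying the cone condition. Let $\Pi$ be its image under the map to the intersection point. By the Mecke formula, $\mathbf u_\theta$ has law $e^{-|\mathbf u|_\mu}\Pi(d\mathbf u)$.

Multiplying all $n$ offsets $\gamma_j$ by $s$ multiplies the intersection point by $s$ and the measure by $s^n$. It leaves the cone condition unchanged. Hence $\Pi\{|\mathbf u|_\mu\le s\}$ is proportional to $s^n$, and $|\mathbf u_\theta|_\mu$ has density proportional to $s^{n-1}e^{-s}$. $\square$

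Given $K$, let $\mathbf v$ be uniform on $K$, and let $F_{\mathbf y}$ be the distribution function of $\mathbf y^\top\mathbf v$. Define
$$h(K):=\int\!\!\int_{\mathbb R}H(F_{\mathbf y}(\gamma))\,d\gamma\,\mu(d\mathbf y).$$

**Lemma 5.** *The set $K-\mathbf v$ has the same law as $K$, and $\mathbb E\,h(K)=n$.*

*Proof:* By the symmetry of $\mu$, the set $K$ is the cell containing $0$ for the Poisson hyperplanes $\{\mathbf y^\top\mathbf u=\gamma\}$ with intensity $d\gamma\,\mu(d\mathbf y)$, $\gamma\in\mathbb R$. This process is translation invariant. Shifting it by $-\mathbf u$ gives, for every $\phi\ge0$,
$$\mathbb E\phi(K-\mathbf v)=\int\mathbb E\frac{\mathbf 1\{\mathbf u\in K\}\phi(K-\mathbf u)}{\operatorname{vol}K}d\mathbf u=\int\mathbb E\frac{\mathbf 1\{-\mathbf u\in K\}\phi(K)}{\operatorname{vol}K}d\mathbf u=\mathbb E\phi(K).$$

Now let hyperplanes arrive with this intensity per unit time, and let $K^\lambda$ be the cell containing $0$ at time $\lambda$. It has the law of $K/\lambda$. Let $p(\gamma,\mathbf y)$ be the fraction of $K$ on the same side of a hyperplane as $0$, and put $g(K)=-\iint\ln p\,d\gamma\,d\mu$. This functional is homogeneous of degree one. Summing the jumps of $\ln\operatorname{vol}K^\lambda$ by the Mecke formula,
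$$n\ln2=\mathbb E\ln\frac{\operatorname{vol}K^1}{\operatorname{vol}K^2}=\int_1^2\mathbb E\,g(K^\lambda)\,d\lambda=\ln2\cdot\mathbb E\,g(K).$$
Averaging $g(K-\mathbf v)$ over $\mathbf v$ gives $h(K)$. So $\mathbb E\,h(K)=\mathbb E\,g(K)=n$. $\square$

### E. An Inequality for Log-Concave Laws

**Lemma 6.** *Let $Z$ have a log-concave density and distribution function $F$, and put $J=\int H(F(z))\,dz$. Then*
$$\kappa J\le\min_z\mathbb E|Z-z|\le\mathbb E|Z-\mathbb EZ|\le J/2 .$$

*Proof:* The function $I=F'\circ F^{-1}$ is positive and concave on $(0,1)$, since $I'=(\ln F')'\circ F^{-1}$. A change of variables gives $J=\int_0^1H/I$.

**Step 1: Lower bound.** We have $\min_z\mathbb E|Z-z|=\int_0^1\min(p,1-p)/I(p)\,dp$. On $(0,\frac12)$, the function $p/I(p)$ is nondecreasing and $H(p)/p$ is decreasing. Chebyshev's integral inequality gives
$$\int_0^{1/2}\frac HI\le\Big(2\int_0^{1/2}\frac{H(p)}p\,dp\Big)\int_0^{1/2}\frac p{I(p)}\,dp.$$
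The factor in parentheses equals $1/\kappa$. The interval $(\frac12,1)$ is treated symmetrically.

**Step 2: Reducing the upper bound to affine $I$.** Let $q=F(\mathbb EZ)$. Hoeffding's covariance identity gives
$$\mathbb E|Z-\mathbb EZ|=2\operatorname{Cov}(Z,\mathbf 1\{Z>\mathbb EZ\})=2\int_0^1\frac{\min(p,q)-pq}{I(p)}\,dp.$$
So we must show that $\int_0^1\Delta/I\ge0$, where $\Delta(p)=H(p)-4(\min(p,q)-pq)$.

The function $\Delta$ is concave on each side of $q$, and it is positive near $0$ and $1$. If it is negative anywhere, it is therefore negative exactly on one interval $(p_1,p_2)$. Let $\ell$ be the affine function that agrees with $I$ at $p_1$ and $p_2$. Then $0<\ell\le I$ inside this interval and $\ell\ge I$ outside it. Hence $\Delta/I\ge\Delta/\ell$ on $(0,1)$.

**Step 3: The affine case.** Put $s=2p-1$ and $r=2q-1$. Up to a positive factor, $\ell=1-as$ with $|a|\le1$. By dominated convergence we may assume $|a|<1$. Then $\int\Delta/\ell\,dp=\sum_{j\ge0}a^j\Delta_j$, where $\Delta_j=\int_0^1\Delta\,s^j\,dp$.

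Let $c_j=1/((j+1)(j+2))$. The solution of $\phi_j''=-s^j$ with $\phi_j(\pm1)=0$ is $c_j(1-s^{j+2})$ for even $j$, and $c_j(s-s^{j+2})$ for odd $j$. In the variable $s$, the second derivative of $\Delta$ is $-1/(1-s^2)$ plus a point mass $2$ at $r$. Integrating by parts twice,
$$\Delta_j=\frac12\int_{-1}^1\frac{\phi_j(s)}{1-s^2}\,ds-\phi_j(r).$$
Thus $\Delta_0=r^2/2$, and $|\Delta_j|\le c_j|r|$ for odd $j$. For even $j\ge2$,
$$\Delta_j=c_j\Big(\tfrac13+\tfrac15+\dots+\tfrac1{j+1}+r^{j+2}\Big)\ge c_j/3 .$$
Pair each odd $j$ with $j+1$, using $c_{j+1}\ge c_j/2$ and $a^{j+1}\ge a^{2j}$. This gives
$$\sum_ja^j\Delta_j\ge\frac{r^2}2+\sum_{j\text{ odd}}c_j\Big(\frac{a^{2j}}6-|r||a|^j\Big)\ge\frac{r^2}2\Big(1-3\sum_{j\text{ odd}}c_j\Big).$$
The right side is nonnegative, because $\sum_{j\text{ odd}}c_j=1-\ln2<1/3$. $\square$

### F. Proofs of Theorems 3 and 4

Write $\mathcal K=K_1\times\dots\times K_n$. Lemma 3 holds along every sequence $\mathbf A_T\to\mathbf A$. The risk of each estimator in Steps 1 and 2 is therefore the mean of its limit law.

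**Step 1: The hybrids.** By (6), the scaled error $f_0T(\hat{\mathbf A}_T-\mathbf A_T)$ minimizes $\nu(\mathbf G_T-\mathbf U/(f_0\sqrt T))$ over $\mathbf U\in\mathcal K_T$. Almost surely, the gradient of $\nu$ is continuous near $(\mathbf G,\mathbf S)$. Call its value there $\boldsymbol\Theta$. For OLS-SME it is the outer product of the top singular vectors of $\mathbf G$, and for CLS it is a positive multiple of $\mathbf G\mathbf S$. In both cases $\boldsymbol\Theta$ is independent of $\mathcal K$ and almost surely has no zero row.

Pass to a Skorokhod representation of Lemma 3. A first-order expansion shows that every limit point of the scaled error maximizes $\langle\boldsymbol\Theta,\mathbf U\rangle$ over $\mathcal K$. Apply Lemma 4 to each row, given $\boldsymbol\Theta$. The maximizer is unique, and its $L_{\mathbf A}$ norm is a sum of $n$ independent $\operatorname{Gamma}(n,1)$ variables. This sum has mean $n^2$, and twice the sum is $\chi^2_{2n^2}$. This proves Theorem 3 and part 1 of Theorem 4.

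**Step 2: The centroid.** The centroid is continuous on convex bodies. So each row of the scaled error converges in law to the centroid $\mathbf c$ of $K$. Given $K$, each $\mathbf y^\top\mathbf v$ with $\mathbf y\neq0$ has a log-concave density, by Brunn's theorem. Lemmas 5 and 6 give
$$\mathbb E|\mathbf c|_\mu=\mathbb E|\mathbf c-\mathbf v|_\mu\le\tfrac12\mathbb E\,h(K)=n/2 .$$
Summing over the rows proves part 2.

**Step 3: The lower bound.** Let $\mathbf A'=\mathbf A+\mathbf V/(f_0T)$, with $\mathbf V$ uniform on $\mathcal B=\{\|\mathbf V\|_2\le f_0r\}$. The supremum in the definition of the risk is at least the Bayes risk for this prior.

Write a candidate matrix as $\mathbf A'+\mathbf U/(f_0T)$, and center $\mathcal K_T$ at $\mathbf A'$. The posterior of $\mathbf U$ is supported on $\mathcal K_T\cap(\mathcal B-\mathbf V)$. Up to an additive constant, its log-density there is
$$-\frac1{f_0T}\sum_{t,i}\frac{f'}f(w_t^{(i)})\,\mathbf u_i^\top\mathbf x_t+O(1/T).$$
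This is $O_{\mathbb P}(T^{-1/2})$ uniformly on the support, because the coefficient sums are martingales with bounded increments. On the event $\mathcal K_T\subset\mathcal B-\mathbf V$, the posterior is therefore within $o_{\mathbb P}(1)$, in total variation, of the uniform law on $\mathcal K_T$. By Lemma 3, the probability of this event tends to one as $T\to\infty$ and then $r\to\infty$.

For a convex body $\mathcal C$ and $\mathbf U$ uniform on $\mathcal C$, put
$$\Psi_\tau(\mathcal C)=\inf_{\mathbf Z}\mathbb E\min\{L_{\mathbf A}(\mathbf Z-\mathbf U),\tau\}.$$
This functional is bounded and continuous in $\mathcal C$. Hence $\mathcal R_{\mathbf A}(\hat{\mathbf A})\ge\lim_{\tau\to\infty}\mathbb E\Psi_\tau(\mathcal K)$.

Let $d$ be the $L_{\mathbf A}$-diameter of $\mathcal K$. Once $\tau\ge2d$, we have $\Psi_\tau(\mathcal K)=\Psi_\infty(\mathcal K)$. Indeed, the truncation is inactive for points within $d$ of $\mathcal K$, and all other points have loss at least $d\ge\Psi_\infty(\mathcal K)$.

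Finally, minimizing separately for each row and each $\mathbf y$, Lemma 6 gives $\Psi_\infty(\mathcal K)\ge\kappa\sum_ih(K_i)$. Monotone convergence and Lemma 5 yield $\mathcal R_{\mathbf A}(\hat{\mathbf A})\ge\kappa n^2$. $\square$
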